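# Competitive Districting with Single-Voter Units: A Sharp Connectivity Threshold in the Absence of Population Balance

Claude

*Autonomous unpublished manuscript*

A district plan is competitive when neither party carries any district by a wide margin. Swamy, King and Jacobson (2023) showed that minimizing the largest margin over $K$ contiguous districts is NP-complete. This paper studies how that hardness depends on the connectivity $\kappa$ of the adjacency graph, for fixed $K\ge 2$ and $n$ units that each hold one voter. Without population balance, the decision problem is NP-complete for $\kappa<K$ and polynomial for $\kappa\ge K$. For $\kappa<K$, the best asymptotic factor within which its optimal value can be estimated in polynomial time is exactly $K/\kappa$, unless P = NP. These hardness results hold on planar graphs when $\kappa\le2$. With population balance at a tolerance of at most $1/6$, hardness extends to $\kappa=K$, and it is NP-hard even to distinguish a largest margin of $0$ from one of $n^{1-\varepsilon}$. The upper bounds follow from a Győri–Lovász theorem for weights of both signs, which answers an existence question of Soltan, Yannakakis and Zussman. They concern the optimal value and do not give a polynomial algorithm for drawing the plan.

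## 1. Introduction

The boundaries of electoral districts largely decide which elections will be close, and several U.S. states ask their map drawers to promote competition. Swamy et al. (2023) model this goal as the minimization of the largest margin of victory over $K$ contiguous districts. The *Aggregate Competitive Districting Problem* (ACDP) measures the margin in votes, and *Competitive-DP* measures it as a fraction of the district's voters. Their Theorem 1 states that ACDP, with or without population balance, is NP-complete for $K=2$ and strongly NP-complete for $K\ge3$.

Their reduction uses complete graphs and very populous units, so its difficulty is numerical. Contiguity is a second source of difficulty, and it remains when every unit holds one voter and the graph is planar (Dyer and Frieze 1985, Wallisch et al. 2026). Neither kind of result says how well connected a map must be for this difficulty to disappear, or how large an approximation error it forces.

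This paper answers both questions for single-voter units when population balance is not imposed. On $\kappa$-connected graphs with $\kappa<K$, ACDP is NP-complete, and the best asymptotic approximation factor for its value is $K/\kappa$. At $\kappa=K$ the hardness ends: given at least $2K-1$ units, the optimal value is the statewide margin divided by $K$, rounded up. When population balance is imposed with tolerance at most $1/6$, the problem remains NP-complete at $\kappa=K$ and has no finite approximation factor unless P = NP. The same constructions show that Competitive-DP is strongly NP-complete for every $\kappa\le K$.

Section 2 compares these results with earlier work. Section 3 defines the problems and states the theorems, Section 4 presents the tools behind them, and Section 5 lists open questions. All proofs are in the e-companion.

## 2. Related Literature

Two lines of work are relevant. Section 2.1 covers hardness results, and Section 2.2 covers existence theorems for connected partitions.

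### 2.1. Hardness of Competitive Districting

When all voters support one party, ACDP is a balanced connected partition problem. Dyer and Frieze (1985) prove that dividing a graph into $K$ connected parts of equal size is NP-hard for every fixed $K\ge2$. Wallisch et al. (2026) extend this to planar graphs, so the case $\kappa=1$ of Theorem 1(a) below is already known. Bensmail (2015) proves hardness for prescribed part sizes when the number of parts exceeds the connectivity. Inapproximability results for nonnegative weights appear in Chlebíková (1996) and Chataigner et al. (2007).

The result of Dyer and Frieze also supplies the strong NP-completeness stated by Swamy et al. (2023). The latter's reduction for $K\ge3$ starts from dividing integers into three sets. That problem has a pseudo-polynomial algorithm, so the reduction itself gives NP-hardness only in the ordinary sense.

Building on Stoica et al. (2019), Boehmer et al. (2021) study margins of victory with one voter per unit. They prove that finding two tied districts is NP-hard, and give algorithms for tree-like graphs. Chuang et al. (2024) prove hardness for relative margins on grids, using large unit populations.

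### 2.2. Connected Partitions of Highly Connected Graphs

Győri (1978) and Lovász (1977) prove that a $K$-connected graph has a partition into $K$ connected parts with prescribed roots and sizes. Chen et al. (2007) and Chandran et al. (2018) treat nonnegative weights, and Hajiaghayi et al. (2026) give polynomial algorithms for these theorems.

Margins require weights of both signs. The closest work is by Soltan et al. (2016). For weights $\pm1$ that sum to zero, they construct $K$ connected zero-sum parts in $K$-connected graphs when $K\in\{2,3\}$. They ask whether such partitions exist for $K>3$, and whether they can be found in polynomial time. Theorem 5 answers the first question affirmatively.

## 3. Competitive Districting and Connectivity

Section 3.1 fixes the notation. Sections 3.2–3.4 state the results for ACDP, and Section 3.5 treats Competitive-DP.

### 3.1. The Districting Problem

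An instance consists of a graph $G=(V,E)$ on $n$ *units*. Unit $i$ has population $p_i$, including $p_i^A$ voters for party $A$ and $p_i^B$ voters for party $B$. Its *lean* is $d_i:=p_i^A-p_i^B$. Write
$$d(S):=\sum_{i\in S}d_i,\qquad D:=|d(V)|,\qquad d_{\max}:=\max_{i\in V}|d_i|.$$

A *plan* is a partition of $V$ into nonempty *districts* $V_1,\dots,V_K$, each inducing a connected subgraph. It is *$\tau$-balanced* if every district population is between $1-\tau$ and $1+\tau$ times the average. The *margin* of $V_k$ is $|d(V_k)|$, and its *relative margin* is its margin divided by its number of voters.

ACDP minimizes the largest margin, and Competitive-DP minimizes the largest relative margin. With population balance, only $\tau$-balanced plans are feasible. The decision versions ask whether a feasible plan meets a given bound. Let OPT denote the optimal value of ACDP without population balance.

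An instance is *$\kappa$-connected* if $n>\kappa$ and deleting fewer than $\kappa$ units always leaves $G$ connected. It is *single-voter* if $p_i=p_i^A+p_i^B=1$ for all $i$. Each unit is then *positive* ($d_i=1$) or *negative* ($d_i=-1$), and hardness for such instances is hardness in the strong sense.

A plan for a single-voter instance is *perfect* if every district has exactly $1/K$ of each party's voters. A perfect plan is $0$-balanced, and all its margins equal $D/K$.

### 3.2. The Connectivity Threshold

**THEOREM 1.** *Fix $K\ge2$ and $\kappa\ge1$, and consider the decision version of ACDP on $\kappa$-connected single-voter instances.*

*(a) If $\kappa<K$, it is NP-complete without population balance, and also with population balance for every fixed $\tau\ge0$. For $\kappa\le2$, this holds on planar graphs.*

*(b) If $\kappa\ge K$, it is solvable in polynomial time without population balance. In fact, $\mathrm{OPT}=\lceil D/K\rceil$ whenever $n\ge2K-1$.*

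*(c) If $\kappa=K$, it is NP-complete with population balance for every fixed $\tau\in[0,1/6]$.*

Part (b) needs a restriction on the leans, since ACDP with large leans is NP-hard on complete graphs (Swamy et al. 2023).

### 3.3. Approximation Without Population Balance

**THEOREM 2.** *Fix $K\ge2$ and $1\le\kappa\le K$.*

*(a) Every $\kappa$-connected instance with $n\ge2K-1$ and arbitrary leans satisfies*
$$\frac DK\le\mathrm{OPT}\le\frac D\kappa+(K-\kappa+1)\,d_{\max}.$$

*(b) Let $\kappa<K$ and fix $\varepsilon\in(0,1/2)$. Among $\kappa$-connected single-voter instances with $D\ge n^{1-\varepsilon}$, it is NP-hard to distinguish those with a perfect plan from those with $\mathrm{OPT}\ge D/\kappa-n^\varepsilon$. For $\kappa\le2$, this holds on planar graphs.*

For single-voter instances, part (a) places the number $D/\kappa+K$ between OPT and $(K/\kappa)\,\mathrm{OPT}+K$. Now let $\kappa<K$, and fix $\rho<K/\kappa$ and $\gamma>0$. Part (b) with $\varepsilon<\gamma$ shows that computing a number between OPT and $\rho\,\mathrm{OPT}+n^{1-\gamma}$ is NP-hard. Hence the factor $K/\kappa$ is optimal.

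### 3.4. Approximation With Population Balance

**THEOREM 3.** *Fix $K\ge2$, $1\le\kappa\le K$ and $\varepsilon\in(0,1)$. Fix $\tau\in[0,1)$ if $\kappa<K$, and $\tau\in[0,1/6]$ if $\kappa=K$. Among $\kappa$-connected single-voter instances that have a $0$-balanced plan, it is NP-hard to distinguish the following cases.*

*(i) Some $0$-balanced plan has margin $0$ in every district.*

*(ii) Every $\tau$-balanced plan has a district with margin at least $n^{1-\varepsilon}$.*

*For $\kappa\le\min\{2,K-1\}$, this holds on planar graphs.*

Under these assumptions, neither ACDP nor Competitive-DP with population balance has a finite approximation factor unless P = NP.

### 3.5. Relative Margins

**THEOREM 4.** *Fix $K\ge2$ and $1\le\kappa\le K$. The decision version of Competitive-DP is NP-complete on $\kappa$-connected single-voter instances, both without population balance and with it for every fixed $\tau\ge0$. For $\kappa\le\min\{2,K-1\}$, this holds on planar graphs.*

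Section EC.1 derives Theorems 1–4 from the results of the next section.

## 4. Proof Method

The upper bounds come from the partition theorem in Section 4.1. The lower bounds use one gadget (Section 4.2), assembled in two ways (Section 4.3).

### 4.1. Partitioning With Weights of Both Signs

**THEOREM 5.** *Let $G$ be $K$-connected with $K\ge2$, and let its units have real weights $d_i$, not all zero. Let $t_1,\dots,t_K$ be distinct units, and let $c_1,\dots,c_K$ be reals with sum $d(V)$. Suppose that $c_k\ge d_{t_k}$ for all $k$, or that $c_k\le d_{t_k}$ for all $k$. Then there is a plan with $t_k\in V_k$ and $|d(V_k)-c_k|<d_{\max}$ for every $k$.*

If the weights lie in $\{-1,0,1\}$ and the targets are integers, every target is met exactly. Unit weights give the Győri–Lovász theorem. Weights $\pm1$, zero targets and roots of one sign give the statement asked for by Soltan et al. (2016).

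The proof is in Section EC.2. As in Lovász (1977) and Chen et al. (2007), a topological argument produces a fractional partition, which is then rounded. Here the fractional partitions come from a contraction mapping that resembles discrete schemes for competing populations (Bozorgnia and Arakelyan 2013). Combining generic edge coefficients with disjoint paths is an idea of Linial et al. (1988), and the rounding adapts that of Lenstra et al. (1990).

### 4.2. A Planar Gadget

*Planar Connected Vertex Cover* asks whether a planar graph $\Gamma$ has a vertex cover of size at most $\beta$ that induces a connected subgraph. It is NP-complete (Garey and Johnson 1977). One may assume that $\Gamma$ is connected, has at least two edges, and satisfies $1\le\beta\le|V(\Gamma)|$.

**LEMMA 1.** *From $(\Gamma,\beta)$ one can construct in polynomial time a 2-connected single-voter graph $J$ on $j$ units, distinct units $r,r'$, and an odd integer $s$ with $3\le s<j$, such that the following hold.*

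*(a) $J$ has $(s+1)/2$ positive units, and $J$ together with the edge $rr'$ is planar.*

*(b) For a "yes" instance, some connected set $S^*\ni r$ has $s$ units and contains every positive unit, and $J-S^*$ is connected and contains $r'$. In particular, $d(S^*)=1$.*

*(c) For a "no" instance, every connected set containing $r$ has lean at most $-1$.*

The proof is in Section EC.3. It offsets prizes against connection costs, as in the inapproximability proof for net worth by Feigenbaum et al. (2001).

### 4.3. Assembling the Instances

In both propositions, $K\ge2$ is fixed, $\delta\in\{0,1\}$, $L$ is an integer, and the construction takes time polynomial in $j$ and $L$. The words "yes" and "no" refer to $(\Gamma,\beta)$.

**PROPOSITION 1.** *Let $1\le\kappa<K$ and $L\ge2$. One can construct a $\kappa$-connected single-voter instance, planar if $\kappa\le2$, that has a $0$-balanced plan and satisfies*
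$$d(V)=\delta KL,\qquad L\le n\le3K^2jL,\qquad n/K\equiv1-s\pmod L.$$

*(a) In the "yes" case, it has a perfect plan.*

*(b) In the "no" case with $\delta=1$, $\mathrm{OPT}\ge(KL-2K^2j)/\kappa$.*

*(c) In the "no" case with $\delta=0$, every $\tau$-balanced plan has a district with margin at least $(1-\tau)L-2$.*

**PROPOSITION 2.** *Let $L\ge K$. One can construct a $K$-connected single-voter instance that has a $0$-balanced plan and satisfies $d(V)=\delta K$ and $L\le n\le160K^3jL$.*

*(a) In the "yes" case, it has a perfect plan.*

*(b) In the "no" case, every $\frac16$-balanced plan has a district with lean at most $\delta-L$.*

The proofs are in Sections EC.4 and EC.5. The long paths in the second construction are in the spirit of the examples with which Soltan et al. (2016) show that size and signed weight cannot always be balanced together.

## 5. Conclusions

For single-voter units without population balance, the hardness of ACDP ends exactly when the connectivity reaches the number of districts. Below that point, the best asymptotic approximation factor for the optimal value is $K/\kappa$ unless P = NP.

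Three questions remain. First, Theorem 5 rests on a fixed point theorem, and no polynomial algorithm for finding its plan is given here. Second, with population balance this paper proves hardness up to $\kappa=K$ but does not locate the threshold. For $K=2$, Soltan et al. (2016) show that 3-connectivity gives a perfect plan whenever both vote totals are even, which suggests $K+1$ as a candidate. Third, the planar hardness results cover only $\kappa\le2$.

## References

Bensmail J (2015) On the complexity of partitioning a graph into a few connected subgraphs. *Journal of Combinatorial Optimization* 30(1):174–187.

Boehmer N, Koana T, Niedermeier R (2021) A refined complexity analysis of fair districting over graphs. arXiv:2102.11864.

Bozorgnia F, Arakelyan A (2013) Numerical algorithms for a variational problem of the spatial segregation of reaction–diffusion systems. *Applied Mathematics and Computation* 219(17):8863–8875.

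Chandran LS, Cheung YK, Issac D (2018) Spanning tree congestion and computation of generalized Győri–Lovász partition. arXiv:1802.07632.

Chataigner F, Salgado LRB, Wakabayashi Y (2007) Approximation and inapproximability results on balanced connected partitions of graphs. *Discrete Mathematics and Theoretical Computer Science* 9(1):177–192.

Chen J, Kleinberg RD, Lovász L, Rajaraman R, Sundaram R, Vetta A (2007) (Almost) tight bounds and existence theorems for single-commodity confluent flows. *Journal of the ACM* 54(4):16.

Chlebíková J (1996) Approximating the maximally balanced connected partition problem in graphs. *Information Processing Letters* 60(5):225–230.

Chuang G, Hanguir O, Stein C (2024) Drawing competitive districts in redistricting. arXiv:2404.10964.

Dyer ME, Frieze AM (1985) On the complexity of partitioning graphs into connected subgraphs. *Discrete Applied Mathematics* 10(2):139–153.

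Feigenbaum J, Papadimitriou CH, Shenker S (2001) Sharing the cost of multicast transmissions. *Journal of Computer and System Sciences* 63(1):21–41.

Garey MR, Johnson DS (1977) The rectilinear Steiner tree problem is NP-complete. *SIAM Journal on Applied Mathematics* 32(4):826–834.

Győri E (1978) On division of graphs to connected subgraphs. *Combinatorics (Keszthely, 1976)*, 485–494 (North-Holland).

Hajiaghayi MT, JafariRaviz M, Kaviani A, Mohammadkhani S (2026) Breaking the exponential barrier: The first polynomial-time algorithm for the Győri–Lovász theorem. arXiv:2608.30945.

Kakutani S (1941) A generalization of Brouwer's fixed point theorem. *Duke Mathematical Journal* 8(3):457–459.

Lenstra JK, Shmoys DB, Tardos É (1990) Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming* 46:259–271.

Linial N, Lovász L, Wigderson A (1988) Rubber bands, convex embeddings and graph connectivity. *Combinatorica* 8(1):91–102.

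Lovász L (1977) A homology theory for spanning trees of a graph. *Acta Mathematica Academiae Scientiarum Hungaricae* 30:241–251.

Soltan S, Yannakakis M, Zussman G (2016) Doubly balanced connected graph partitioning. arXiv:1607.06509.

Stoica AA, Chakraborty A, Dey P, Gummadi KP (2019) Minimizing margin of victory for fair political and educational districting. arXiv:1909.05583.

Swamy R, King DM, Jacobson SH (2023) Multiobjective optimization for politically fair districting: A scalable multilevel approach. *Operations Research* 71(2):536–562.

Wallisch C, Benigni A, Hartmann C, Kellerhals L (2026) Approximability of electrical distribution network reconfiguration for general graphs. arXiv:2607.07600.

# E-Companion

## EC.1. Proofs for Theorems 1–4

All the decision problems are in NP, with the plan as certificate.

One consequence of Theorem 5 is used twice. Let $G$ be $\kappa$-connected, with $n\ge2\kappa-1$ and $d_{\max}>0$. Either $\kappa$ units have lean at most $d(V)/\kappa$, or $\kappa$ units have lean at least $d(V)/\kappa$. Taking these as roots gives a partition into $\kappa$ connected sets with
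$$|d(V_k)-d(V)/\kappa|<d_{\max}\quad\text{for all }k.\tag{EC.1}$$
For $\kappa=1$ this is trivial.

*Proof of Theorem 1.* (a) Apply Proposition 1 with $\delta=1$ and $L=2K^2j+1$, and ask for a largest margin of at most $L$. In the "yes" case, the perfect plan meets this bound for every $\tau$. In the "no" case no plan does, because $KL-2K^2j>(K-1)L\ge\kappa L$.

(b) The graph is $K$-connected. If $n\ge2K-1$, then (EC.1) with $K$ parts gives a plan whose district leans are integers at distance less than $1$ from $d(V)/K$. All its margins are therefore at most $\lceil D/K\rceil$. No plan does better, since the margins are integers with sum at least $D$. Instances with $n<2K-1$ have constant size and are solved by enumeration.

(c) Apply Proposition 2 with $\delta=0$ and $L=K$, and ask for a largest margin of $0$. □

*Proof of Theorem 2.* (a) The margins sum to at least $D$, which gives the lower bound. For the upper bound, assume $d_{\max}>0$ and start from the $\kappa$ sets in (EC.1). Repeat the following step $K-\kappa$ times: choose a set with at least two units, and make a leaf of one of its spanning trees a new set. Each step preserves connectedness and raises the largest margin by at most $d_{\max}$.

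(b) Apply Proposition 1 with $\delta=1$ and $L=\lceil(3K^2j)^{1/\varepsilon}\rceil$. Then $n^\varepsilon\ge L^\varepsilon\ge3K^2j$, so $D=KL\ge n/(3Kj)\ge n^{1-\varepsilon}$. The "yes" case has a perfect plan. In the "no" case, $\mathrm{OPT}\ge D/\kappa-2K^2j\ge D/\kappa-n^\varepsilon$. □

*Proof of Theorem 3.* Take $\delta=0$, so that a perfect plan satisfies (i).

For $\kappa<K$, apply Proposition 1 with $L=\lceil(6K^2j/(1-\tau))^{1/\varepsilon}\rceil$. Then
$$n^{1-\varepsilon}\le\frac{3K^2jL}{L^\varepsilon}\le\frac{(1-\tau)L}2\le(1-\tau)L-2,$$
so the "no" case satisfies (ii).

For $\kappa=K$, apply Proposition 2 with $L=\lceil(160K^3j)^{1/\varepsilon}\rceil$. Then $n^{1-\varepsilon}\le n/L^\varepsilon\le L$, and the "no" case again satisfies (ii). □

*Proof of Theorem 4.* Take $\delta=1$. For $\kappa<K$, apply Proposition 1 with $L$ the least power of $s$ exceeding $2K^2j$. For $\kappa=K$, apply Proposition 2 with $L=K$. In both cases a perfect plan exists exactly in the "yes" case; for $\kappa<K$ this uses the inequality in the proof of Theorem 1(a).

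Put $Q=n/K$. The integers $D/K$ and $Q$ are coprime. Indeed, in the first case $D/K$ is a power of $s$ and $Q\equiv1\pmod s$, and in the second case $D/K=1$.

Ask for a largest relative margin of at most $\theta:=D/n$. A perfect plan meets this bound. Conversely, suppose that $|d(V_k)|\le\theta|V_k|$ for all $k$. Since $\sum_kd(V_k)=\theta n$, it follows that $d(V_k)=\theta|V_k|$ for all $k$. The denominator of $\theta$ in lowest terms is $Q$, so every $|V_k|$ is a positive multiple of $Q$. Hence $|V_k|=Q$ for all $k$, and the plan is perfect. □

## EC.2. Proof for Theorem 5

*Proof of Theorem 5.* After negating all weights and targets if necessary, assume that $b_k:=c_k-d_{t_k}\ge0$ for all $k$. Let $U:=V\setminus\{t_1,\dots,t_K\}$, so that $\sum_kb_k=d(U)$. Let $\Delta:=\{x\in\mathbb R^K_{\ge0}:\sum_kx_k=1\}$, and let $N(v)$ denote the set of neighbors of $v$.

**Step 1: A continuous family of labelings.** For every ordered pair $(v,u)$ with $v\in U$ and $u\in N(v)$, choose $\lambda_{vu}\in(0,1/3)$ so that all these numbers are algebraically independent over $\mathbb Q$.

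Given $x\in\Delta$, set $g_{t_k,k}=x_k$ and $g_{t_k,l}=0$ for $l\ne k$. For $v\in U$ and $1\le k\le K$, consider the equations
$$a_{vk}=\max_{u\in N(v)}\lambda_{vu}\,g_{uk},\qquad g_{vk}=\max\Big\{0,\ a_{vk}-\max_{l\ne k}a_{vl}\Big\}.\tag{EC.2}$$
Informally, each unit receives a signal from each district, and passes on only the lead of the strongest over the runner-up.

If every entry of $g$ changes by at most $\eta$, then every $a_{vk}$ changes by at most $\eta/3$, and the right side of the second equation changes by at most $2\eta/3$. By the contraction principle, (EC.2) has a unique solution $g(x)\ge0$. In the maximum norm over the entries indexed by $U$, the same estimate gives
$$\|g(x)-g(x')\|\le\tfrac23\max\{\|g(x)-g(x')\|,\ \|x-x'\|_\infty\}.$$
Hence $g$ and $a$ are continuous in $x$.

A unit $v\in V$ is *owned by $k$* if $g_{vk}>0$. A unit has at most one owner. For $v\in U$, let $\sigma_v(x)$ be the set of indices $k$ that maximize $a_{vk}$. Call $v$ *reached* if this maximum is positive, and *tied* if it is reached and $|\sigma_v(x)|\ge2$. Thus $v\in U$ is owned by $k$ exactly when it is reached and $\sigma_v(x)=\{k\}$.

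In Steps 2–4, $x$ is fixed and $q$ is the number of its positive coordinates.

**Step 2: If $a_{vk}>0$, then $x_k>0$, and some path from $v$ to $t_k$ has all its units after $v$ owned by $k$.** A neighbor $u$ attaining $a_{vk}$ satisfies $g_{uk}>a_{vk}\ge g_{vk}$, so it is owned by $k$. If $u\in U$, then $a_{uk}\ge g_{uk}>0$ and the argument repeats from $u$. The values $g_{\cdot k}$ increase strictly, so the walk ends at a root owned by $k$. That root is $t_k$, and $x_k>0$.

**Step 3: At most $q-1$ units are tied.** Let $Z$ be the set of tied units, and let $\mathbb F_0$ be the field generated over $\mathbb Q$ by the $\lambda_{vu}$ with $v\in U\setminus Z$. For an owned unit $v$, let $\hat g_v$ be its only positive entry of $g$.

By (EC.2), every owned $v\in U$ satisfies
$$\hat g_v=\lambda_{vu}\hat g_u\qquad\text{or}\qquad\hat g_v=\lambda_{vu}\hat g_u-\lambda_{vu'}\hat g_{u'}$$
for some owned neighbors $u,u'$. These equations form a linear system $\hat g=R\hat g+R'x$ indexed by the owned units of $U$. Owned units are not tied, so $R$ and $R'$ have entries in $\mathbb F_0$. The absolute row sums of $R$ are at most $2/3$, so $I-R$ is invertible over $\mathbb F_0$. Every $\hat g_v$ is therefore an $\mathbb F_0$-linear combination of the coordinates of $x$.

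Fix $k_0$ with $x_{k_0}>0$. The ratio of any two numbers $\hat g_u$ lies in
$$\mathbb F_1:=\mathbb F_0\big(x_k/x_{k_0}:\ x_k>0,\ k\ne k_0\big),$$
which has transcendence degree at most $q-1$ over $\mathbb F_0$.

Each $v\in Z$ satisfies $\lambda_{vu}\hat g_u=\lambda_{vu'}\hat g_{u'}$ for two neighbors with different owners. Thus $u\ne u'$ and $\lambda_{vu}/\lambda_{vu'}\in\mathbb F_1$. These $|Z|$ ratios use disjoint pairs of coefficients, none of which is a generator of $\mathbb F_0$. They are algebraically independent over $\mathbb F_0$, and so $|Z|\le q-1$.

**Step 4: Every $v\in U$ is reached.** Since $G$ is $K$-connected, the fan form of Menger's theorem gives paths from $v$ to $t_1,\dots,t_K$ that share only $v$. Of these, $q$ end at owned roots. By Step 3, one of those $q$ paths has no tied unit other than possibly $v$.

Follow this path from its root. A unit of $U$ next to an owned unit is reached, and if it is not tied then it is owned. By induction along the path, $v$ is reached.

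**Step 5: A fractional assignment meets all targets.** For $y=(y_v)_{v\in U}\in\Delta^U$, define the shortfalls
$$f_k(y):=b_k-\sum_{v\in U}d_v\,y_{vk}.$$
They sum to zero. Let $X(y)$ be the set of $x\in\Delta$ that maximize $\sum_kx_kf_k(y)$. Let $Y(x)$ be the set of $y\in\Delta^U$ with $y_{vk}=0$ whenever $k\notin\sigma_v(x)$.

The correspondence $(x,y)\mapsto X(y)\times Y(x)$ has nonempty convex values. Its graph is closed because $f$ and $a$ are continuous. By the theorem of Kakutani (1941), every such correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point. So there are $x,y$ with $x\in X(y)$ and $y\in Y(x)$. Consider an index $k$.

- *Case 1:* $x_k>0$. Then $f_k(y)$ is the largest shortfall, so $f_k(y)\ge0$.
- *Case 2:* $x_k=0$. By Step 2, $a_{vk}=0$ for every $v\in U$. By Step 4, $k$ then belongs to no $\sigma_v(x)$. Hence $f_k(y)=b_k\ge0$.

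The shortfalls are nonnegative and sum to zero, so they all vanish.

**Step 6: Rounding.** Place $t_k$ in $V_k$. Any assignment of each $v\in U$ to an index in $\sigma_v(x)$ gives a plan. Indeed, owned units go to their owners, and Steps 2 and 4 then connect each unit to the root of its district. It remains to choose an assignment within the support of $y$ that has small error. Units of weight zero are assigned arbitrarily within this support.

Form the bipartite graph that joins each remaining $v\in U$ to the indices $k$ with $y_{vk}>0$. Suppose it has a cycle $k_1,v_1,k_2,v_2,\dots,k_1$. For every $i$, subtract $\eta/d_{v_i}$ from $y_{v_ik_i}$ and add it to $y_{v_ik_{i+1}}$, reading indices cyclically. This changes neither the sums $\sum_ky_{vk}$ nor the shortfalls. Increase $\eta$ until an entry becomes zero. Repeating this operation makes the graph a forest.

Root each tree at an index, and process the indices from the root downward. The error at $k$ is
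$$d(V_k)-c_k=\sum_{v:\,y_{vk}>0}d_v\big(\mathbf 1[v\in V_k]-y_{vk}\big).$$
When $k$ is processed, its parent unit, if it has one, is already assigned. That unit has $0<y_{vk}<1$, so its term has absolute value less than $d_{\max}$. Now take the child units $v$ of $k$ one at a time, keeping a running sum of the terms.

- If $v$ is a leaf, then $y_{vk}=1$. Assign $v$ to $k$, which adds zero.
- Otherwise $0<y_{vk}<1$. Assigning $v$ to $k$ adds $d_v(1-y_{vk})$, and assigning it to one of its child indices adds $-d_vy_{vk}$. These two numbers have opposite signs and absolute values less than $d_{\max}$. Choose the one whose sign is opposite to that of the running sum, or either one if that sum is zero.

The running sum stays in $(-d_{\max},d_{\max})$. Hence $|d(V_k)-c_k|<d_{\max}$ for every $k$. □

## EC.3. Proof for Lemma 1

*Proof of Lemma 1.* Let $\Gamma$ have $m$ edges, and put $M:=2(m+\beta)+1$ and $s:=2Mm-1$. Build a connected plane graph $F$ from a drawing of $\Gamma$ as follows.

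- Subdivide each edge three times. The middle new unit is an *edge unit*, and the other two are *links*.
- Attach $M$ leaves to each edge unit.
- Attach a path of $M(m-1)+1$ new units, the *tail*, to one edge unit. Its free end is $r$.

To obtain $J$, place a *face unit* in each face of $F$. Join it to each unit on the boundary of that face by a *spoke*, which is a path with $Mm$ inner units. Let $r'$ be the face unit of the face incident with $r$. The $Mm$ leaves attached in the second step are positive, and all other units are negative.

The graph $J$ is planar, and the edge $rr'$ can be drawn beside a spoke. This proves (a), and clearly $3\le s<j$.

**2-connectivity.** Every face unit has at least two spokes. Hence deleting a unit outside $F$ leaves all other units connected to $F$.

Now delete a unit $v$ of $F$. Every component of $F-v$ contains a neighbor of $v$. Two neighbors that are consecutive around $v$ lie on a common face, so they are joined through its face unit. Thus $F-v$ lies in one component of $J-v$. Every face unit keeps a spoke to $F-v$, and every inner unit of a spoke remains attached to its face unit. So $J-v$ is connected.

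**"Yes" instances.** Enlarge a connected vertex cover to exactly $\beta$ vertices; it remains a connected vertex cover. Its vertices and the $m$ edge units can be joined into a tree by $m+\beta-1$ links. Let $S^*$ consist of this tree, the tail and all positive units. Then
$$d(S^*)=Mm-\big(M(m-1)+1\big)-\big(2(m+\beta)-1\big)=1,$$
so $|S^*|=s$. Moreover, $S^*$ induces a tree in $F$.

Every unit of $J-S^*$ is connected within $J-S^*$ to a face unit. If two faces share an edge with an end outside $S^*$, their face units are joined through that end. The edges with both ends in $S^*$ contain no cycle, so the dual of $F$ stays connected when their dual edges are deleted. Hence $J-S^*$ is connected. It contains $r'$, which proves (b).

**"No" instances.** Let $S$ be connected with $r\in S$. If $S$ contains all inner units of some spoke, then $d(S)\le Mm-Mm-1=-1$. Otherwise $S\cap F$ is connected and has lean at least $d(S)$, so assume $S\subseteq F$.

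- *Case 1:* $S$ omits a unit of the tail. Then $S$ lies in the tail, and $d(S)\le-1$.
- *Case 2:* $S$ contains the tail but omits an edge unit. Then it omits the $M$ leaves at that unit, so $d(S)\le M(m-1)-(M(m-1)+1)=-1$.
- *Case 3:* $S$ contains the tail and all edge units. Since $m\ge2$, the $\beta'$ vertices of $\Gamma$ in $S$ form a connected vertex cover. Hence $\beta'\ge\beta+1$. The set $S$ also contains at least $m+\beta'-1$ links, so $d(S)\le M-2(m+\beta')\le-1$.

This proves (c). □

## EC.4. Proof for Proposition 1

Here and in Section EC.5, a path has *type $(\alpha,\alpha')$* if it consists of $\alpha$ negative units followed by $\alpha'$ positive units.

*Proof of Proposition 1.* Put $\ell:=Kj$ and
$$Q^+:=1+(L-1)\frac{s+1}2+L(\ell-1+\delta),\qquad Q^-:=(L-1)\frac{s-1}2+L\ell.$$
Then $Q^+-Q^-=\delta L$, and
$$Q:=Q^++Q^-=1+(L-1)s+L(2\ell-1+\delta).$$
Hence $2\ell L\le Q\le3KjL$ and $Q\equiv1-s\pmod L$. Also put $X:=(K-\kappa)(L-1)(j-s)$, and note that $X<L\ell\le Q^-$.

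**Construction.** Create $\kappa$ positive *anchors* $u_1,\dots,u_\kappa$ and $K-\kappa$ positive *hubs*. Give each hub the following *pieces*:

- $L-1$ copies of $J$, each with $r$ adjacent to the hub and $r'$ adjacent to $u_1$;
- $L$ paths of type $(\ell,\ell-1+\delta)$, each with its first unit adjacent to the hub and its last unit adjacent to $u_1$.

Every piece has at most $2\ell$ units. Add $\kappa(Q^+-1)$ positive and $\kappa Q^--X$ negative *free units*, each adjacent to all anchors. If $\kappa\ge2$, join $u_2$ to $u_1$ and to every hub. Join each of $u_3,\dots,u_\kappa$ to all other units.

By Lemma 1(a), a hub and its pieces contain $Q^+$ positive units and $Q^-+(L-1)(j-s)$ negative units. The whole instance therefore has $KQ^+$ positive and $KQ^-$ negative units. So $n=KQ$ and $d(V)=\delta KL$.

**Connectivity and planarity.** For $\kappa=1$ the graph is connected. For $\kappa\ge2$, first omit $u_3,\dots,u_\kappa$. The remaining graph is 2-connected:

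- After deleting $u_1$, every piece is attached to its hub, and the hubs and free units are attached to $u_2$.
- After deleting $u_2$, a hub or a free unit, everything is connected to $u_1$.
- After deleting a unit of a piece, each remaining part of that piece is attached to the hub or to $u_1$. For copies of $J$, this uses the 2-connectivity of $J$.

Adding a unit adjacent to all others raises the connectivity by one, so $G$ is $\kappa$-connected.

For $\kappa=2$, the graph is built by series and parallel compositions from edges and copies of $J$ with terminals $r,r'$. It is planar by Lemma 1(a). For $\kappa=1$, it is a subgraph of a graph built in the same way.

**A $0$-balanced plan.** Apply Theorem 5 to $J$ with two parts, unit weights, roots $r,r'$ and targets $s,j-s$. This divides $J$ into a connected set of $s$ units containing $r$ and a connected remainder containing $r'$.

Give each hub its paths and the $s$-unit set of each of its copies, for a total of $Q$ units. Give the $X$ remaining units of the copies to $u_1$. Distribute the free units so that each anchor's district has $Q$ units.

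**Part (a).** In this plan, use $S^*$ as the $s$-unit set. Each hub's district then has $Q^+$ positive and $Q^-$ negative units. The $X$ units given to $u_1$ are all negative, and $X\le Q^-$. The free units can therefore be distributed so that every anchor's district has the same composition. The plan is perfect.

**Parts (b) and (c).** A connected set $S$ that contains no anchor has one of two forms.

1. It is a single free unit or lies in one piece. Then $|S|\le2\ell$.
2. It consists of one hub, initial segments of some of that hub's paths, and connected subsets containing $r$ of some of its copies of $J$.

In the "no" case, each subset of a copy in the second form has lean at most $-1$, by Lemma 1(c). Each nonempty initial segment of a path has lean at most $\delta-1$.

Let $\delta=1$. Every district without an anchor has lean at most $2\ell$. The districts with anchors therefore have total lean at least $KL-2K\ell=KL-2K^2j$. There are at most $\kappa$ of them, which proves (b).

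Let $\delta=0$, and assume $(1-\tau)L>1$, since otherwise (c) is trivial. Because $\kappa<K$, a $\tau$-balanced plan has a district $S$ without an anchor, and
$$|S|\ge(1-\tau)Q\ge2\ell(1-\tau)L>2\ell.$$
So $S$ has the second form, and it meets at least $(|S|-1)/(2\ell)\ge(1-\tau)L-1$ pieces. Each of them contributes at most $-1$ to its lean, and the hub contributes $1$. Hence $d(S)\le2-(1-\tau)L$, which proves (c). □

## EC.5. Proof for Proposition 2

*Proof of Proposition 2.* Put
$$q:=\lceil3K/2\rceil,\qquad C:=2KLj,\qquad t:=20C,\qquad Q:=2qt+L(s+1)-\delta.$$
Since $K\ge2$, one has $3K/2\le q\le5K/3$ and $Lj\le C/4$. Therefore
$$3Kt\le Q\le\tfrac{10}3Kt+\tfrac C4.\tag{EC.3}$$
Define also
$$\sigma:=L(j-s)-(K-1)(1-\delta),$$
$$\eta:=K\big(L(s+1)-\delta\big)-(L-\delta)-\sigma-Lj-(K-1).$$
From $L\ge K$ and $3\le s<j$, it follows that $1\le\sigma\le Lj$ and $-3Lj\le\eta\le KLj$. In particular, $|\eta|\le C$. Substituting for $\sigma$ and using that $s$ is odd gives $\eta\equiv(K+1)\delta+(K-1)\delta\equiv0\pmod2$. Thus
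$$\alpha:=(q-K)t,\qquad\alpha':=(2K-q)t+\eta/2$$
are positive integers.

**Construction.** Build a connected graph $H$ from three kinds of parts.

- The *main path* consists of a first part of type $(\alpha+L-\delta,\alpha)$ followed by a second part of type $(\alpha',\alpha'+\sigma)$. Let $v_0$ be its first unit, and let $w$ be the last unit of its first part.
- There are $L$ copies of $J$, each with $r$ adjacent to $w$.
- There are $q-1$ *legs* of type $(Kt,Kt)$, each with its first unit adjacent to $v_0$.

Obtain $G$ by adding $K-1$ positive units, each adjacent to all other units. Then $G$ is $K$-connected. Counting gives
$$d(V)=(\delta-L)+\sigma+L(s+1-j)+(K-1)=\delta K,$$
$$n=(2\alpha+L-\delta)+(2\alpha'+\sigma)+Lj+2(q-1)Kt+(K-1)=KQ.$$
By (EC.3), $L\le n\le4K^2t=160K^3jL$. Theorem 5 with unit weights gives a $0$-balanced plan.

**Part (a).** Form one district from the first part of the main path, one leg, and the set $S^*$ in each copy of $J$. It is connected, has $2\alpha+L-\delta+2Kt+Ls=Q$ units, and has lean $\delta$. It thus holds exactly $1/K$ of each party's voters.

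Start each other district from one of the $K-1$ added units. These districts are connected however the remaining units are distributed, so the plan can be completed to a perfect one.

**Part (b).** In a $\frac16$-balanced plan, some district $S$ contains none of the $K-1$ added units, so it is connected in $H$. From (EC.3) and $Kt\ge40C$,
$$2Kt+3C<\tfrac56Q\le|S|\le\tfrac76Q<4Kt-3C.\tag{EC.4}$$

The main path has $2Kt+(L-\delta+\eta+\sigma)$ units, which is within $3C/2$ of $2Kt$. The copies of $J$ have at most $C/4$ units in total. So every component of $H-v_0$ has at most $2Kt+2C$ units, and (EC.4) forces $v_0\in S$.

Consequently, $S$ meets the main path and each leg in an initial segment, which may be empty for a leg. It meets each copy of $J$ in the empty set or in a connected set containing $r$. In the "no" case, every leg and every copy therefore contributes at most $0$ to $d(S)$.

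Suppose that $d(S)>\delta-L$. The segment of the main path must then have lean greater than $\delta-L$. By the types of the two parts, this segment either has fewer than $L$ units or omits fewer than $\sigma$ units of the main path. Its size is thus within $7C/4$ of $0$ or of $2Kt$. Its lean exceeds $\delta-L$ by at most $\max\{L,\sigma\}\le C/4$.

It follows that the segments of the legs have total lean greater than $-C/4$. An initial segment of a leg with lean $-e$ has either $e$ or $2Kt-e$ units. The total size of these segments is therefore within $C/4$ of a multiple of $2Kt$.

The copies of $J$ add at most $C/4$ units. Hence $|S|$ is within $9C/4$ of a multiple of $2Kt$, which contradicts (EC.4). So $d(S)\le\delta-L$. □
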